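\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{On confidence intervals for eigenvector entries\\ below the BBP transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the dimension is proportional to the sample size, a population eigenvalue below the Baik--Ben Arous--P\'ech\'e (BBP) threshold does not separate from the sample spectrum. We show that the entries of its eigenvector still admit confidence intervals of polynomially small length, and we find the optimal exponent. We assume that the eigenvalue lies in a known interval and that the others lie in a known finite union of intervals disjoint from it. The data are centered and satisfy a variance bound for quadratic forms. No sparsity is assumed. Up to arbitrarily small powers of $n$, the optimal length for a squared entry is $n^{-\omega/2}$, where $\omega$ is a harmonic measure determined by these sets, the aspect ratio and the limiting population spectrum. Under higher moment bounds, the optimal maximum-norm error for the whole eigenvector is $n^{-\omega/4}$. The intervals use only the eigenvalues of the sample covariance matrix and of one minor, and do not require knowledge of the limiting spectrum. The matching lower bounds hold for Gaussian data, for every aspect ratio and limiting spectrum at which the eigenvalue is strictly subcritical. The same method gives the optimal exponent, spectrum by spectrum, for diagonal entries of the precision matrix when the aspect ratio exceeds one.
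\end{abstract}

\noindent\textbf{Keywords:} confidence intervals, principal components, BBP transition, eigenvalue-eigenvector identity, harmonic measure

\section{Introduction}

The loadings of a principal component are usually read one at a time, so each needs its own error bar. Given $n$ independent observations in $\R^p$ with covariance matrix $\Sigma$, we want a confidence interval for an entry $u_j$ of a unit vector satisfying $\Sigma u=\lambda u$. Popordanoska, Tiulpin, Bounliphone and Blaschko \cite{PTBB} proposed to obtain it from the eigenvalue-eigenvector identity \cite{DPTZ}, which expresses $u_j^2$ through the eigenvalues of $\Sigma$ and of its $j$th minor $M_j$. They control both spectra by Weyl's theorem. This is informative when $\|\hat\Sigma-\Sigma\|$ is small compared with the eigenvalue gaps, and they identify the resulting demand on the sample size as the main drawback of the method.

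When $p/n\to\gamma\in(0,\infty)$, the difficulty appears to be fundamental. Below the BBP threshold \cite{BBP,BY} the eigenvalue $\lambda$ produces no outlier in the sample, and already in the spiked model the leading sample eigenvector is asymptotically orthogonal to $u$ \cite{Paul}. However, the identity needs neither a sample eigenvector nor the individual eigenvalues. It needs only the ratio
\[
r(w)=\frac{\det(w-\Sigma)}{\det(w-M_j)}
\]
near $w=\lambda$. We show that the data determine this ratio to accuracy about $n^{-1/2}$ outside an explicit region $D$ of the complex plane. We also show that changes of $r$ inside $D$ can be undetectable as soon as their effect outside is below that accuracy. The eigenvalue is subcritical exactly when it lies in $D$. Inference on $u_j$ is then a problem of analytic continuation, whose cost can be computed.

We review earlier work in Section~\ref{sec:related}. Section~\ref{sec:setting} states the assumptions: centered data, a moment bound for quadratic forms, and known disjoint sets containing $\lambda$ and the other eigenvalues. It also defines an exponent $\omega$, which depends on the limiting population spectrum. Under these assumptions, and up to arbitrarily small powers of $n$, the following sections contain two contributions.
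\begin{enumerate}
\item We construct intervals of length $n^{-\omega/2}$ for $u_j^2$ that adapt to the unknown spectrum (Theorem~\ref{thm:upper}). If $u_j$ stays away from zero, they also locate the subcritical eigenvalue. With enough moments, they give an estimator of $u$, up to sign, with maximum-norm error $n^{-\omega/4}$.
\item We prove that these exponents cannot be improved below the threshold, even for Gaussian data whose limiting spectrum is known (Theorem~\ref{thm:lower}). This holds for every aspect ratio and with no regularity condition on the limiting spectrum.
\end{enumerate}
Both theorems also cover diagonal entries of the precision matrix $\Theta=\Sigma^{-1}$ when $\gamma>1$.

For example, let $n=4p$ and $\lambda\in[7/6,2]$, and let the other eigenvalues lie in $[1/2,1]$, with all but $o(p)$ of them equal to $1$. The BBP threshold is $3/2$. The optimal rate is then $n^{-1/3}$ for a squared loading and $n^{-1/6}$ for the eigenvector in maximum norm.

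\section{Related work}\label{sec:related}

Three groups of results are relevant: inference for eigenvector entries, inversion of the Mar\v{c}enko--Pastur equation, and minimax theory without sparsity.

Linear functionals of principal components are estimated efficiently in \cite{KLN}, for Gaussian data of effective rank $o(n)$. Small eigenvalue gaps in low-rank models are treated in \cite{LCPC,Agt}, and entrywise intervals for streaming data in \cite{KPS}. These methods start from an informative estimate of the eigenvector. Mestre \cite{Mes} allows a general spectrum in proportional dimension, but requires the corresponding sample eigenvalues to separate. Sparse PCA \cite{JL} can work below the threshold, at the price of a structural assumption. We are not aware of an earlier optimal rate for entries of a subcritical eigenvector when the rest of $\Sigma$ is unknown.

Deterministic approximations to entries of the sample resolvent are classical \cite{BMP,KY}. Our Lemma~\ref{lem:resolvent} is a version of them, proved by the standard argument. Fitting a measure to the Mar\v{c}enko--Pastur equation by convex programming goes back to El Karoui \cite{EK}. Deitmar \cite{Dei} studies the domain on which this equation reveals the population Stieltjes transform.

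Kong and Valiant \cite{KV} estimate the residual variance of a dense regression by polynomial approximation. The closest work to ours is that of Lu \cite{Lu}, who finds the minimax rate for a linear functional of a dense regression vector when $\gamma>1$. That paper already uses empirically calibrated resolvents and the two-constants theorem, and its exponent is the harmonic measure of a slit disc. Its rate is a worst case over all spectra, and is sharp up to constants. In our notation the disc is the region $D$ of a spectrum concentrated at one point. We treat eigenvectors, for which the obstruction is present also when $p<n$, and we obtain the exponent for each limiting spectrum. The main new step is Proposition~\ref{prop:tv}, a total variation bound for an arbitrary region $D$. Its proof uses sums over distinct indices, familiar as estimators \cite{KV,HS}, to build a score function. The passage from an inequality for analytic functions to a pair of hard hypotheses follows the duality ideas of \cite{DL,PSW}.

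\section{Bounding the error of the sample resolvent}\label{sec:setting}

\subsection{The model and the eigenvalue-eigenvector identity}

Fix a finite union $K\subset(0,\infty)$ of compact intervals and a compact interval $I\subset(0,\infty)\setminus K$. All these intervals have positive length. Let $\mathcal S$ be the set of covariance matrices with one simple eigenvalue $\lambda$ in $I$ and all other eigenvalues in $K$. Write $u$ for a unit eigenvector of $\lambda$. This eigenvalue can be the largest, the smallest or an interior one.

We observe independent copies $X_1,\dots,X_n$ of a centered vector $X$ with covariance $\Sigma\in\mathcal S$, and put $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. Throughout, $p/n\to\gamma\in(0,\infty)$. For the upper bounds we assume, with fixed $q\ge2$ and $\Lambda$, that
\begin{equation}\label{eq:A}
\|X^TAX-\Tr(\Sigma A)\|_{L^q}\le\Lambda\|A\|_F\qquad\text{for all matrices }A. \tag{A$_q$}
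\end{equation}
For $q=2$ this involves four moments. It says that the largest eigenvalue of $\operatorname{Cov}(\hat\Sigma)$, the quantity on which the bounds of \cite{PTBB} are built, is $O(1/n)$. Gaussian vectors satisfy the condition for every $q$. Independence of coordinates is not required.

For a finite signed measure $\nu$ on $\R$ let $m_\nu(w)=\int(w-t)^{-1}d\nu(t)$. Given a unit vector $e$, define the probability measure $\mu$ by $m_\mu(w)=e^T(w-\Sigma)^{-1}e$. It has mass $\theta=(e^Tu)^2$ at $\lambda$, and the rest of its mass lies on $K$. Also $e^T\Theta e=-m_\mu(0)$.

For $e=e_j$, let $t_k$ be the eigenvalues of $M_j$. Let $c_k$ be the coordinates, in an eigenbasis of $M_j$, of the off-diagonal part of the $j$th column of $\Sigma$. Then
\begin{equation}\label{eq:r}
r(w)=\frac1{m_\mu(w)}=w-\Sigma_{jj}-\sum_k\frac{c_k^2}{w-t_k}.
\end{equation}
If $r(\lambda)=0$, taking the residue of $m_\mu$ gives the eigenvalue-eigenvector identity in the form
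\begin{equation}\label{eq:eei}
u_j^2=1/r'(\lambda).
\end{equation}

\subsection{The exponent}

We say that a sequence of covariance matrices has \emph{limiting spectrum} $H$ if their empirical eigenvalue distributions converge weakly to the probability measure $H$ on $K$. Set
\[
\rho(w)=\gamma\int\frac{t^2}{|w-t|^2}\,dH(t),\qquad D=\{w\in\C:\rho(w)>1\},
\]
and $\mathcal O=\{w\in\C\setminus\R:\rho(w)<1\}$. By Fatou's lemma $\rho$ is lower semicontinuous, so the bounded set $D$ is open. The BBP threshold is $\rho(\lambda)=1$ \cite{BY}. We call $\lambda$ \emph{subcritical} if $\rho(\lambda)>1$.

\begin{Def}
For $z\in\C\setminus K$, let $\omega(z)$ be the probability that planar Brownian motion started at $z$ visits $\mathcal O$ before it hits $K$. Put $\omega_*=\inf_{z\in I}\omega(z)$.
\end{Def}

The upper bounds use $\mathcal O$ and the lower bounds use $D$. The next lemma shows that the two sets give the same exponent, however irregular $H$ is. Write $B$ for the Brownian motion and $\tau$ for its hitting time of $K$. The interior of $K$ is taken in $\R$.

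\begin{lemma}\label{lem:bm}
For $z\notin K$,
\[
1-\omega(z)=P_z\big(B[0,\tau]\subset D,\ B_\tau\in\operatorname{int}K\big).
\]
Moreover $\omega_*>0$, and $\omega$ is continuous on $D\setminus K$. For real $z\notin K$ we have $\omega(z)<1$ if and only if $\rho(z)>1$.
\end{lemma}

\begin{proof}
Almost surely $\tau<\infty$ and $B_\tau\in\operatorname{int}K$, because points are polar. A path contained in $D$ avoids $\mathcal O$. Conversely, suppose the exit time $\tau'$ from $D$ satisfies $\tau'\le\tau$. The function $\rho(x+iy)$ is strictly decreasing in $|y|$. Hence any open vertical half-line from $B_{\tau'}$ pointing away from $\R$ lies in $\mathcal O$.

If $\tau'<\tau$, the path hits such a half-line immediately after $\tau'$, by the strong Markov property. Suppose $\tau'=\tau$. Since $B_\tau\in\operatorname{int}K$, the time $\tau$ is the first zero of $\im B$ after some rational time. These countably many zeros are independent of $\re B$. Therefore $\re B$ takes the value $\re B_\tau$ at earlier times arbitrarily close to $\tau$, and at those times $B\in\mathcal O$. This proves the formula.

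From any point of $I$ the path can reach $\mathcal O$ inside a vertical strip that avoids $K$, with probability bounded below. So $\omega_*>0$. On $D\setminus K$ the function $\omega$ has the mean value property and is thus continuous.

If $\rho(z)\le1$, the formula gives $\omega(z)=1$. Let $z$ be real with $\rho(z)>1$. On its component of $\R\setminus K$ the function $\rho$ is convex, and $\rho$ vanishes at infinity. Thus $\rho$ is nondecreasing along the closed segment from $z$ to one of the adjacent endpoints of $K$. A neighborhood of this segment lies in $D$, so $\omega(z)<1$.
\end{proof}

\subsection{The observable part of the resolvent}

Let $\mathcal Z=\{z:\im z\ge1/\log n,\ |z|\le\log n\}$ and $G(z)=(\hat\Sigma-z)^{-1}$. Define
\begin{equation}\label{eq:stats}
\hat m(z)=\frac1n\Big(\Tr G(z)+\frac{p-n}z\Big),\quad
\hat w(z)=-\frac1{\hat m(z)},\quad
\hat s(z)=z\,\hat m(z)\,e^TG(z)e .
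\end{equation}
For $e=e_j$ we have $e^TG(z)e=\det(\hat M_j-z)/\det(\hat\Sigma-z)$. In that case these statistics depend only on the eigenvalues of $\hat\Sigma$ and of its minor $\hat M_j$. Fix $\kappa\in(0,1/2)$, which may be arbitrarily small, and put $\Delta_n=n^{-1/2+\kappa}$.

\begin{lemma}\label{lem:resolvent}
Assume \eqref{eq:A} and $\Sigma\in\mathcal S$. For $n\ge n_0$, where $n_0$ does not depend on $e$ or on the law of $X$, there is an event of probability at least $1-n^{-q\kappa/3}$ on which
\[
\sup_{z\in\mathcal Z}|\hat s(z)-m_\mu(\hat w(z))|\le\Delta_n .
\]
Suppose in addition that the limiting spectrum is $H$, and let $L$ be a compact subset of $\mathcal O\cap\{\im w>0\}$. Then $L\subset\hat w(\mathcal Z)$ on this event for all large $n$, uniformly in $e$.
\end{lemma}

The proof is in Appendix~\ref{app:resolvent}.

\section{Bounding the entries of the eigenvector}

We retain every candidate for $\mu$ that is compatible with Lemma~\ref{lem:resolvent}.

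\medskip
\noindent\textbf{Algorithm 1.} The inputs are the sample, $e$, $K$, $I$ and $\kappa$.
\begin{enumerate}
\item Compute $\hat w$ and $\hat s$ from \eqref{eq:stats}.
\item Let $\mathcal C$ be the set of measures $\mu'=\theta'\delta_{\lambda'}+(1-\theta')\nu'$, with $\theta'\in[0,1]$, $\lambda'\in I$ and $\nu'$ a probability measure on $K$, that satisfy
\[
\sup_{z\in\mathcal Z}|\hat s(z)-m_{\mu'}(\hat w(z))|\le\Delta_n .
\]
\item Return the convex hulls of the values of $\theta'$, $\lambda'$ and $-m_{\mu'}(0)$ over $\mathcal C$. These are the intervals for $\theta$, $\lambda$ and $e^T\Theta e$.
\end{enumerate}
For fixed $\lambda'$ the constraints are convex in $\mu'$. The algorithm does not use $H$, $q$ or $\Lambda$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A} for some $q\ge2$, and $\Sigma\in\mathcal S$. For $n\ge n_0$ the three intervals cover their targets with probability at least $1-n^{-q\kappa/3}$. If the limiting spectrum is $H$, the following hold with probability tending to one.
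\begin{enumerate}
\item[(i)] The interval for $\theta$ has length at most $\Delta_n^{\omega_*-o(1)}$. The interval for $e^T\Theta e$ has length at most $\Delta_n^{\omega(0)-o(1)}$.
\item[(ii)] If $\lambda\to\lambda_\infty$ and $\liminf\theta>0$, the intervals for $\theta$ and $\lambda$ have length at most $\Delta_n^{\omega(\lambda_\infty)-o(1)}$.
\item[(iii)] If $q\kappa>6$, an estimator $\hat u$ computed from these intervals satisfies
\[
\min_\pm\|\hat u\pm u\|_\infty\le\Delta_n^{\omega_*/2-o(1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:resolvent}. There $\mu\in\mathcal C$, which gives coverage. For any $\mu'\in\mathcal C$ set
\[
F(w)=(w-\lambda)(w-\lambda')\big(m_\mu(w)-m_{\mu'}(w)\big).
\]
This function is holomorphic on $\C\setminus K$, and
\begin{equation}\label{eq:F}
F(\lambda)=\theta(\lambda-\lambda'),\qquad F(\lambda')=\theta'(\lambda-\lambda').
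\end{equation}
If $\lambda=\lambda'$, then $F'(\lambda)=\theta-\theta'$. In all cases
\begin{equation}\label{eq:theta}
|\theta-\theta'|\le\max\{|F'(x)|:x\text{ between }\lambda\text{ and }\lambda'\}.
\end{equation}

For $\eta>0$ define
\begin{align*}
L_\eta&=\{w:|\im w|>\eta,\ \rho(w)<1-\eta,\ |w|<1/\eta\},\\
\Omega_\eta&=\{w:\operatorname{dist}(w,K)>\eta,\ |w|<1/\eta\}.
\end{align*}
We have $|F|\le C_\eta$ on $\overline{\Omega_\eta}$. For large $n$, Lemma~\ref{lem:resolvent} and complex conjugation give $|F|\le C_\eta\Delta_n$ on $\overline{L_\eta}$. Let $\omega_\eta(z)$ be the probability that $B$ enters $L_\eta$ before leaving $\Omega_\eta$. Since $\log|F|$ is subharmonic, optional stopping gives
\[
|F(z)|\le C_\eta\Delta_n^{\omega_\eta(z)},\qquad z\in\Omega_\eta .
\]
As $\eta\downarrow0$, $\omega_\eta$ increases to $\omega$. Each $\omega_\eta$ is lower semicontinuous, because its defining event is open under translation of the path. Thus for any $z_0\notin K$ and $\epsilon>0$ there are an $\eta$ and a disc around $z_0$ on which $\omega_\eta\ge\omega(z_0)-\epsilon$. By Cauchy's estimate, on a smaller disc
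\begin{equation}\label{eq:local}
|F|+|F'|\le C\Delta_n^{\omega(z_0)-\epsilon},
\end{equation}
uniformly in $\mu'$ and $e$.

Cover $I$ by finitely many such discs and use \eqref{eq:theta}. This gives the first claim in (i). For the second, take $z_0=0$ and note that $F(0)=\lambda\lambda'(m_\mu(0)-m_{\mu'}(0))$.

In (ii), \eqref{eq:F} and \eqref{eq:local} at $z_0=\lambda_\infty$ give the bound on $|\lambda-\lambda'|$. In particular $\lambda'$ eventually lies in the disc around $\lambda_\infty$, and \eqref{eq:theta} gives the bound on $|\theta-\theta'|$.

For (iii), apply the algorithm to all vectors $e_i$ and $(e_i+e_k)/\sqrt2$, $i\ne k$. Since $q\kappa>6$, all the events hold together with probability tending to one. Polarization then estimates every product $u_iu_k$ within some $d=\Delta_n^{\omega_*-o(1)}$. Choose a unit vector $\hat u$ whose products are closest to these estimates in maximum norm. Then $|\hat u_i\hat u_k-u_iu_k|\le2d$ for all $i,k$. Put $a=\hat u-u$ and $b=\hat u+u$, so that $|a_ib_k+a_kb_i|\le4d$. Choose $i,k$ maximizing $|a_i|$ and $|b_k|$, and let $x=a_ib_k$. We have
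\[
x^2=x(a_ib_k+a_kb_i)-(a_ib_i)(a_kb_k)\le4d|x|+4d^2 .
\]
Hence $\|a\|_\infty\|b\|_\infty=|x|\le5d$, which proves (iii).
\end{proof}

\section{Bounding the length of any confidence interval from below}

In this section the data are Gaussian and $H$ is any probability measure on $K$. Let $\bar P_\Sigma$ be the law of $n$ observations from $N(0,O\Sigma O^T)$, averaged over a uniformly random orthogonal matrix $O$ that fixes $e_j$. These rotations preserve the spectrum, $u_j^2$ and $\Theta_{jj}$.

\subsection{Perturbations that cannot be detected}

We need one moment bound, which is proved in Appendix~\ref{app:wick}.

\begin{lemma}\label{lem:wick}
Let $Z_i=z_iz_i^T-\mathrm{Id}$, where the $z_i$ are independent standard Gaussian vectors in $\R^n$. Suppose $4l^2\le\sqrt n$. For complex coefficients $a(i)$ indexed by $l$-tuples of distinct indices,
\[
\E\Big\|\sum_ia(i)Z_{i_1}\cdots Z_{i_l}\Big\|_F^2\le4n^{l+1}\sum_i|a(i)|^2 .
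\]
\end{lemma}

\begin{proposition}\label{prop:tv}
Let $U$ be a fixed open set with $\overline U\subset D$. Let $\Sigma^0,\Sigma^1$ have their eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose they have the same entry $\Sigma_{jj}$ and the same minor $M_j=\operatorname{diag}(t_k)$, with limiting spectrum $H$. Let $c^0_k,c^1_k\ge0$ be the off-diagonal entries of their $j$th columns, and put $\nu_k=(c_k^1)^2-(c_k^0)^2$. Assume that:
\begin{enumerate}
\item[(a)] all but $o(p)$ indices $k$ are \emph{spare}, meaning that $t_k\in K$ and $c_k^0=c_k^1=0$;
\item[(b)] $\nu_k=0$ unless $t_k\in U$, and the measure $\nu=\sum_k\nu_k\delta_{t_k}$ satisfies $|\int g\,d\nu|\le\varepsilon\sup_U|g|$ for every $g$ holomorphic on $U$.
\end{enumerate}
Then $\TV(\bar P_{\Sigma^0},\bar P_{\Sigma^1})\le C\sqrt n\,\varepsilon+o(1)$.
\end{proposition}

By \eqref{eq:r}, the two determinant ratios differ by $m_\nu$. Condition (b) makes this difference small away from $U$, but allows it to be much larger inside $U$.

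\begin{proof}
\emph{Step 1: an explicit transform.} For $s\in[0,1]$ let $c_k\ge0$ and $\sigma>0$ be given by
\[
c_k^2=(1-s)(c_k^0)^2+s(c_k^1)^2,\qquad\sigma^2=\Sigma_{jj}-\sum_kc_k^2/t_k .
\]
The quantity $\sigma^2$ is affine in $s$ and equals $1/\Theta_{jj}$ at the endpoints, so it is bounded below. The columns of the data matrix can be realized as independent vectors $x_k\sim N(0,t_k\mathrm{Id}_n)$, $1\le k\le p-1$, together with the $j$th column
\[
y=\sum_k\frac{c_k}{t_k}x_k+\sigma x_0 .
\]
Here $x_0$ is an independent standard Gaussian vector. Put $W=\sum_{k\ge1}x_kx_k^T$. After the random rotation, the conditional law of the data is a fixed function of $(y,W)$. It therefore suffices to compare the laws of $(y,W)$ at $s=0$ and $s=1$.

For $\xi\in\R^n$ and a positive semidefinite $n\times n$ matrix $T$, let
\[
\mathcal E=\exp\big(i\xi^Ty-\tfrac12\Tr(TW)\big),\qquad\Gamma(t)=-T(\mathrm{Id}+tT)^{-1}.
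\]
Gaussian integration gives
\[
\Phi_s:=\E\mathcal E=\prod_k\det(\mathrm{Id}+t_kT)^{-1/2}
\exp\Big(-\tfrac12\Sigma_{jj}|\xi|^2-\tfrac12\sum_kc_k^2\,\xi^T\Gamma(t_k)\xi\Big).
\]
Consequently
\begin{equation}\label{eq:der}
\partial_s\Phi_s=-\tfrac12\,\Phi_s\,\xi^T\Big(\sum_k\nu_k\Gamma(t_k)\Big)\xi .
\end{equation}
We will construct a random variable $S_s$, not depending on $(\xi,T)$, such that $\partial_s\Phi_s=\E[\mathcal ES_s]$. By uniqueness of Fourier--Laplace transforms, the difference of the two laws is then the measure $\int_0^1\E[\mathbf 1\{(y,W)\in\cdot\}S_s]\,ds$. This gives
\begin{equation}\label{eq:tv}
\TV\le\int_0^1\E|S_s|\,ds .
\end{equation}

Write $\langle V\rangle=\E[\mathcal EV]/\Phi_s$. The weight $\mathcal E$ is a product of functions of $x_0,x_1,\dots$, so $\langle\cdot\rangle$ factorizes over these vectors. For a spare index $i$ put $Y_i=(x_ix_i^T-t_i\mathrm{Id})/t_i^2$. Completing the square yields
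\begin{equation}\label{eq:means}
\begin{gathered}
\langle Y_i\rangle=\Gamma(t_i),\qquad\langle x_k\rangle=ic_k\big(\mathrm{Id}+t_k\Gamma(t_k)\big)\xi,\\
\langle x_0\rangle=i\sigma\xi,\qquad\langle x_0x_0^T-\mathrm{Id}\rangle=-\sigma^2\xi\xi^T .
\end{gathered}
\end{equation}
Thus a product of matrices $\Gamma(t_i)$ over distinct spare indices is the weighted mean of the corresponding product of the $Y_i$. The next two steps express \eqref{eq:der} through such products.

\emph{Step 2: interpolation nodes.} For each $w_0\in D$, monotone convergence gives an $\eta>0$ with
\[
\gamma\int\frac{t^2}{|w_0-t|^2+\eta}\,dH(t)>1 .
\]
Let $\pi$ be the probability distribution on spare indices with $\pi_i$ proportional to $t_i^2/(|w_0-t_i|^2+\eta)$. On a small disc around $w_0$ we have $|w-t|^2\le|w_0-t|^2+\eta$ for all $t\in K$. Hence, on this disc and for large $n$,
\begin{equation}\label{eq:contract}
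n\sum_i\pi_i^2\frac{|w-t_i|^2}{t_i^2}
\le\Big(\frac1n\sum_{i\text{ spare}}\frac{t_i^2}{|w_0-t_i|^2+\eta}\Big)^{-1}\le\varrho<1 .
\end{equation}
Also $\pi_i\le C/n$.

Cover $\overline U$ by finitely many such discs, indexed by $\alpha$, with distributions $\pi^\alpha$ and a common $\varrho$. Choose smooth functions $\chi_\alpha$, compactly supported in the discs, whose sum is $1$ on an open set $U'\supset\overline U$. Let $J=\lceil\log^2n\rceil$. For each $\alpha$ draw $i^\alpha_1,\dots,i^\alpha_J$ independently from $\pi^\alpha$, and condition on all the drawn indices, over all $\alpha$, being distinct. For large $n$ the conditioning event has probability at least $1/2$.

\emph{Step 3: an exact identity.} The matrices $\Gamma(t)$, $t>0$, commute and satisfy
\[
\Gamma(t)-\Gamma(t')=(t-t')\Gamma(t')\Gamma(t).
\]
Fix the drawn indices. Omitting their superscript $\alpha$, define matrix polynomials in $w$ by
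\[
Q_\alpha(w)=\prod_{l=1}^J(w-t_{i_l})\Gamma(t_{i_l}),\qquad
N_\alpha(w)=\sum_{l=1}^J\Big(\prod_{h<l}(w-t_{i_h})\Gamma(t_{i_h})\Big)\Gamma(t_{i_l}).
\]
Iterating the preceding identity gives
\begin{equation}\label{eq:newton}
\Gamma(t)=N_\alpha(t)+Q_\alpha(t)\Gamma(t),\qquad t>0 .
\end{equation}
It follows that $N_\alpha(\mathrm{Id}-Q_\beta)=N_\beta(\mathrm{Id}-Q_\alpha)$ on the positive axis. Both sides are polynomials, so on all of $\C$,
\begin{equation}\label{eq:glue}
N_\alpha-N_\beta=N_\alpha Q_\beta-N_\beta Q_\alpha .
\end{equation}

Let $A=\int\sum_\alpha\chi_\alpha N_\alpha\,d\nu$. We apply the Cauchy--Pompeiu formula to the integrand. On $U'$ we use \eqref{eq:glue} together with $\sum_\beta\chi_\beta=1$ and $\sum_\alpha\bar\partial\chi_\alpha=0$. With integration against area, the result is
\begin{equation}\label{eq:Aform}
\begin{split}
A={}&-\frac1\pi\int_{\C\setminus U'}m_\nu\sum_\alpha(\bar\partial\chi_\alpha)N_\alpha\\
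&-\frac1\pi\int_{U'}m_\nu\sum_{\alpha\ne\beta}\chi_\beta(\bar\partial\chi_\alpha)(N_\alpha Q_\beta-N_\beta Q_\alpha).
\end{split}
\end{equation}
Put $R_k=\sum_\alpha\chi_\alpha(t_k)Q_\alpha(t_k)$. By \eqref{eq:newton},
\begin{equation}\label{eq:exact}
\sum_k\nu_k\Gamma(t_k)=A+\sum_k\nu_kR_k\Gamma(t_k).
\end{equation}

Every monomial in \eqref{eq:Aform} and in $R_k$ involves distinct spare indices. Replace each $\Gamma(t_i)$ in these expressions by $Y_i$, keeping the written order, and then average over the drawn indices. Call the results $\tilde A$ and $\tilde R_k$. With $Z_0=x_0x_0^T-\mathrm{Id}$, define for $0<s<1$
\[
S_s=\frac{\Tr(Z_0\tilde A)}{2\sigma^2}
+\sum_{k:\,\nu_k\ne0}\frac{\nu_k}{2t_k}\Big(\frac{x_0^T\tilde R_kx_k}{\sigma c_k}-\frac{\Tr(Z_0\tilde R_k)}{\sigma^2}\Big).
\]
By \eqref{eq:means},
\[
\langle S_s\rangle=-\tfrac12\,\xi^T\Big(\langle\tilde A\rangle+\sum_k\nu_k\langle\tilde R_k\rangle\Gamma(t_k)\Big)\xi .
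\]
Here $\langle\tilde A\rangle$ and $\langle\tilde R_k\rangle$ are the averages of $A$ and $R_k$ over the drawn indices. Equations \eqref{eq:der} and \eqref{eq:exact} now give $\partial_s\Phi_s=\E[\mathcal ES_s]$.

\emph{Step 4: the size of $S_s$.} Write $\|V\|_*=(\E\|V\|_F^2)^{1/2}$, and note that $Y_i=Z_i/t_i$ in the notation of Lemma~\ref{lem:wick}. Consider an averaged monomial of length $l\le2J$ at a point $w$ where its cutoff factors do not vanish. Its coefficient $a(i)$ is bounded in absolute value by twice a product of factors $\pi^\alpha_i|w-t_i|/t_i$, one for each index. In at most one of these factors $|w-t_i|$ is absent. Lemma~\ref{lem:wick} and \eqref{eq:contract} therefore bound its norm by $C\sqrt n\,\varrho^{l/2}$.

In the first integral of \eqref{eq:Aform} we have $|m_\nu|\le C\varepsilon$, by (b) with $g(t)=1/(w-t)$. In the second integral all monomials have length greater than $J$, and $\int_{U'}|m_\nu|\le C\sum_k|\nu_k|\le C$. Hence
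\[
\|\tilde A\|_*\le C\sqrt n\,(\varepsilon+\varrho^{J/2}),\qquad\|\tilde R_k\|_*\le C\sqrt n\,\varrho^{J/2}.
\]
These matrices are independent of $x_0$ and of each $x_k$ with $\nu_k\neq0$. For a fixed matrix $V$,
\[
\E|\Tr(Z_0V)|^2\le2\|V\|_F^2,\qquad\E|x_0^TVx_k|^2=t_k\|V\|_F^2 .
\]
Finally $c_k^2\ge s(1-s)|\nu_k|$. We obtain
\[
\E|S_s|\le C\sqrt n\,\varepsilon+\frac{Cn^2\varrho^{J/2}}{\sqrt{s(1-s)}},
\]
and \eqref{eq:tv} completes the proof.
\end{proof}

\subsection{Choosing the perturbation}

\begin{lemma}\label{lem:dual}
Let $z\in D\setminus K$ be real, and let $\omega(z)<\omega'<1$. Put $\varepsilon=n^{-1/2}/\log n$ and $d=n^{-\omega'/2}/\log n$. There are a compact set $E\subset\operatorname{int}K$ and an open set $U\supset E\cup\{z\}$ with $\overline U\subset D$, both independent of $n$, with the following property. For large $n$ there is a real signed measure $\psi$ on $E$, with $O(1/\varepsilon)$ atoms and total variation at most $1/\log n$, such that
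\begin{equation}\label{eq:dual}
\Big|d\,g(z)-\int g\,d\psi\Big|\le C\varepsilon\sup_U|g|
\qquad\text{for all $g$ holomorphic on $U$.}
\end{equation}
\end{lemma}

\begin{proof}
Exhaust $D$ and $\operatorname{int}K$ by relatively compact subsets. Lemma~\ref{lem:bm} gives an open set $V\ni z$ with $\overline V\subset D$, and a compact set $E\subset\overline V\cap\operatorname{int}K$, such that $B$ hits $E$ before leaving $V$ with probability at least $1-\omega'$. Choose an open $U\supset\overline V$, symmetric under conjugation, with $\overline U\subset D$.

For $g$ holomorphic on $U$, subharmonicity gives $|g(z)|\le(\sup_E|g|)^{1-\omega'}(\sup_{\overline V}|g|)^{\omega'}$. Since $d=(1/\log n)^{1-\omega'}\varepsilon^{\omega'}$, it follows that
\[
d\,|g(z)|\le\frac1{\log n}\sup_E|g|+\varepsilon\sup_{\overline V}|g| .
\]
Apply the Hahn--Banach and Riesz theorems in $C(E)\oplus C(\overline V)$. They represent $g\mapsto d\,g(z)$ as the sum of a measure $\psi$ on $E$ of variation at most $1/\log n$ and a measure on $\overline V$ of variation at most $\varepsilon$. This proves \eqref{eq:dual} for a complex $\psi$. Applying it also to $\overline{g(\bar w)}$ allows us to replace $\psi$ by its real part.

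Finally, move the mass of $\psi$ to an $\varepsilon$-net of $E$. By Cauchy's estimate for $g'$, this changes the integral by at most $C\varepsilon\sup_U|g|$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,\infty)$, let $H$ be any probability measure on $K$, and fix $\lambda\in\operatorname{int}I$, $\theta\in[0,1)$ and $\epsilon>0$. Consider one of the following targets, with the indicated point $z$:
\begin{enumerate}
\item[(a)] $u_j^2$, with $z=\lambda$, assuming $\rho(\lambda)>1$;
\item[(b)] the eigenvalue in $I$, with $z=\lambda$, assuming $\rho(\lambda)>1$ and $\theta>0$;
\item[(c)] $\Theta_{jj}$, with $z=0$, assuming $\gamma>1$.
\end{enumerate}
For large $n$ there are $\Sigma^0,\Sigma^1\in\mathcal S$ whose targets differ by at least $n^{-\omega(z)/2-\epsilon}$, while
\[
\TV(\bar P_{\Sigma^0},\bar P_{\Sigma^1})\to0 .
\]
Both sequences have limiting spectrum $H$, their eigenvalue in $I$ tends to $\lambda$, and their $u_j^2$ tends to $\theta$. In case (a) with $\theta=0$, we have $u_j=0$ under $\Sigma^0$.
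\end{theorem}

\begin{proof}
In each case $z\in D$, since $\rho(0)=\gamma$. By Lemma~\ref{lem:bm} we can apply Lemma~\ref{lem:dual} with $\omega'<\omega(z)+\epsilon$. It suffices to separate the targets by a constant multiple of $d$. Note that $\varepsilon=o(d)$, and that \eqref{eq:dual} gives
\begin{equation}\label{eq:moments}
\int d\psi=d+O(\varepsilon),\qquad\int(z-t)\,d\psi(t)=O(\varepsilon).
\end{equation}
Define
\[
\nu=\begin{cases}
d\,\delta_\lambda-\psi&\text{in case (a) with }\theta=0,\\
(\lambda-t)^2\psi(dt)&\text{in case (a) with }\theta>0,\\
(z-t)\,\psi(dt)&\text{in cases (b) and (c).}
\end{cases}
\]
Each of these is a fixed polynomial times $d\,\delta_z-\psi$. Hence $|\int g\,d\nu|\le C\varepsilon\sup_U|g|$.

Fix $t_0\in\operatorname{int}K$. Start from the matrix
\[
\begin{pmatrix}\theta\lambda+(1-\theta)t_0&c_*\\c_*&t_*\end{pmatrix},\qquad
t_*=(1-\theta)\lambda+\theta t_0,\quad c_*=\sqrt{\theta(1-\theta)}\,|\lambda-t_0|,
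\]
whose first coordinate will be coordinate $j$. Its eigenvalues are $\lambda$ and $t_0$, and the eigenvector of $\lambda$ has squared first entry $\theta$.

For each atom $t\in E$ of $\nu$ add a coordinate of variance $t$ that is correlated only with coordinate $j$. Let this covariance be $\sqrt{\nu_-(\{t\})}$ in $\Sigma^0$ and $\sqrt{\nu_+(\{t\})}$ in $\Sigma^1$. In case (a) with $\theta=0$, the atom at $\lambda$ uses the existing coordinate of variance $t_*=\lambda$: its covariance with coordinate $j$ becomes $\sqrt d$ in $\Sigma^1$. So far we have used $o(p)$ coordinates. Complete both matrices by the same diagonal block, with entries in $K$ and limiting spectrum $H$.

The ratios \eqref{eq:r} satisfy $r^1=r^0-m_\nu$. If $\theta>0$, we shift the common entry $\Sigma_{jj}$ by $O(1/\log n)$ so that $r^0(\lambda)=0$ exactly.

In both matrices the first block is within $o(1)$, in operator norm, of the direct sum of the $2\times2$ matrix and a diagonal matrix with entries in $E$. By Weyl's theorem $\Sigma^0,\Sigma^1\in\mathcal S$ for large $n$, and their eigenvalues $\lambda^0,\lambda^1$ in $I$ tend to $\lambda$. These eigenvalues are uniformly isolated, so the squared entries $\theta^0,\theta^1$ tend to $\theta$. Proposition~\ref{prop:tv} gives $\TV\le C/\log n+o(1)$. It remains to compare the targets.

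\emph{Case (a), $\theta=0$.} Under $\Sigma^0$ the coordinate of variance $\lambda$ is uncorrelated with all others, so $u_j=0$. Near $\lambda$,
\[
r^1(w)=w-t_0-m_{\psi_-}(w)-\frac d{w-\lambda},
\]
where $m_{\psi_-}$ and its derivative are $o(1)$. This function has a zero at $\lambda+d/(\lambda-t_0+o(1))$, which must be $\lambda^1$. By \eqref{eq:eei}, $\theta^1=(1+o(1))\,d/(\lambda-t_0)^2$.

\emph{Case (a), $\theta>0$.} Now $t_*\ne\lambda$. On a fixed real neighborhood of $\lambda$, both ratios have derivative between $1$ and $C$, and bounded second derivative. By \eqref{eq:moments}, $m_\nu(\lambda)=O(\varepsilon)$ and $-m_\nu'(\lambda)=d+O(\varepsilon)$. Therefore $\lambda^1=\lambda+O(\varepsilon)$, and \eqref{eq:eei} gives $1/\theta^1-1/\theta^0=d+O(\varepsilon)$.

\emph{Case (b).} Here $r^1(\lambda)=-d+O(\varepsilon)$. The same derivative bounds give $|\lambda^1-\lambda^0|\ge cd$.

\emph{Case (c).} Here $r^1(0)-r^0(0)=-d+O(\varepsilon)$. The claim follows because $\Theta_{jj}=-1/r(0)$ is bounded above and below.
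\end{proof}

\begin{corollary}\label{cor:ci}
In each case of Theorem~\ref{thm:lower}, consider a confidence interval with coverage at least $1-\delta>1/2$ at every Gaussian law with $\Sigma\in\mathcal S$. At some rotation of $\Sigma^0$, its length is at least $n^{-\omega(z)/2-\epsilon}$ with probability at least $1-2\delta-o(1)$.

If $\rho(\lambda)>1$, then for any test of $u_j=0$ against $|u_j|\ge n^{-\omega(\lambda)/4-\epsilon}$, the two worst-case error probabilities sum to at least $1-o(1)$. Every estimator of $\pm u$ has maximum-norm error at least $n^{-\omega(\lambda)/4-\epsilon}$ with worst-case probability at least $1/2-o(1)$. These statements remain true if $H$ is known.
\end{corollary}

\begin{proof}
Under $\bar P_{\Sigma^0}$ the interval contains both targets with probability at least $1-2\delta-\TV$. The other claims follow from case (a) with $\theta=0$, where the two values of $|u_j|$ are $0$ and at least $n^{-\omega(\lambda)/4-\epsilon/2}$.
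\end{proof}

\subsection{Rate of convergence}

Suppose $I$ contains a subcritical point, so that $\omega_*<1$. By continuity of $\omega$ on $D\setminus K$, the value $\omega_*$ is approached at subcritical points of $\operatorname{int}I$. Since $\kappa$ and $\epsilon$ are arbitrary, Theorem~\ref{thm:upper} and Corollary~\ref{cor:ci} give matching exponents for the limiting spectrum $H$. They also determine the worst case over $\mathcal S$. Let $\omega_{\min}$ be the infimum of $\omega_*$ over all $H$.

\begin{corollary}
Suppose $\omega_{\min}<1$, and let $\epsilon>0$. Uniformly over $\mathcal S$, and with probability tending to one:
\begin{enumerate}
\item under (A$_2$), an interval of length $n^{-\omega_{\min}/2+\epsilon}$ covers $u_j^2$;
\item under \eqref{eq:A} with $q$ large enough in terms of $\epsilon$, an estimator of $\pm u$ has maximum-norm error at most $n^{-\omega_{\min}/4+\epsilon}$.
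\end{enumerate}
Neither conclusion holds with $-\epsilon$ in place of $+\epsilon$, even for Gaussian data.
\end{corollary}

\begin{proof}
Take $\kappa$ small. If an upper bound failed along a sequence of laws, a subsequence would have a limiting spectrum, contradicting Theorem~\ref{thm:upper}. For the lower bounds, choose $H$ and $\lambda\in\operatorname{int}I$ with $\omega(\lambda)<1$ close to $\omega_{\min}$, and apply Corollary~\ref{cor:ci}.
\end{proof}

\section{Examples}

\paragraph{The leading component over a nearly white spectrum.}
Let $K=[a,b]$, $H=\delta_b$ and $b<\lambda<b(1+\sqrt\gamma)$. Then $D$ is the disc of center $b$ and radius $b\sqrt\gamma$. Put
\[
x=\frac{\lambda-b}{b\sqrt\gamma},\quad k=\min\Big(1,\frac{b-a}{b\sqrt\gamma}\Big),\quad
f(x)=\int_0^x\frac{ds}{\sqrt{s(s+k)(1+ks)}} .
\]
Then
\begin{equation}\label{eq:ell}
\omega(\lambda)=f(x)/f(1).
\end{equation}
To see this, rescale $D\setminus K$ to the unit disc slit along $[-k,0]$, and continue $f$ to the upper half-plane. Its real part vanishes on the slit. It equals $f(1)$ on the unit semicircle, by the symmetry $s\mapsto1/s$. It extends harmonically by reflection across the rest of the diameter, where $f'$ is real. For $\gamma>1$ this is the slit disc of \cite{Lu}, evaluated on the other side of the slit.

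If $a\le b(1-\sqrt\gamma)$, then $k=1$ and
\[
\omega(\lambda)=\frac4\pi\arctan\sqrt{\frac{\lambda-b}{b\sqrt\gamma}} .
\]
The exponent increases from $0$ at the edge of $K$ to $1$ at the BBP threshold. In the example of the introduction the left endpoint of $I$ gives $x=1/3$, so $\omega_*=2/3$.

\paragraph{At least as many variables as observations.}
Let $K=[a,b]$ and $\gamma\ge1$, and let $I$ have left endpoint $\lambda_0\in(b,b(1+\sqrt\gamma))$. For any $H$, a point $w\in D$ satisfies $|w-t|<t\sqrt\gamma$ for some $t\in K$. Hence $|w-b|<t\sqrt\gamma+b-t\le b\sqrt\gamma$. By Lemma~\ref{lem:bm}, $H=\delta_b$ is least favorable, and $\omega_{\min}$ is given by \eqref{eq:ell} at $\lambda_0$.

\section{Discussion and conclusions}

For an isolated eigenvalue in proportional dimension, inference on individual loadings remains possible below the BBP threshold. Crossing the threshold changes the exponent of the rate, and the new exponent is a harmonic measure. The two spectra used in \cite{PTBB}, those of $\hat\Sigma$ and of one minor, suffice to attain it for a squared loading. They have to be used through the ratio of their characteristic polynomials, which remains informative when the individual eigenvalues do not.

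The results have limitations. They identify exponents, and leave constants and logarithmic factors open. The intervals are conservative, and we have not studied the sample sizes at which they become useful. The sets $K$ and $I$ must be supplied, and the mean is assumed known. The lower bounds are worst cases given $H$, $\lambda$ and $\theta$, so particular matrices may be easier. We make no optimality claim for small entries above the threshold, where the sample eigenvector is itself informative.

\appendix

\section{Proof of Lemma~\ref{lem:resolvent}}\label{app:resolvent}

Let $\im z\ge1/(2\log n)$ and $|z|\le2\log n$. Write $V\prec a$ if $\|V\|_{L^q}\le Ca\log^Cn$, uniformly in $z$, $e$ and the law of $X$. Let $G_i$ be the resolvent of $\hat\Sigma-X_iX_i^T/n$, and set
\[
\beta_i=\frac1{1+X_i^TG_iX_i/n},\qquad\beta=\frac1{1+\E\Tr(\Sigma G_1)/n},\qquad w=\frac z\beta .
\]
Put $\bar G=(\beta\Sigma-z)^{-1}=(w/z)(\Sigma-w)^{-1}$.

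The imaginary part of $zG_i$ is positive semidefinite. This gives $|\beta_i|,|\beta|\le|z|/\im z$ and $\im w\ge\im z$. Hence $|w|$ and $\|\bar G\|$ are bounded by powers of $\log n$. We use the standard rank-one relations
\[
G=G_i-\frac{\beta_i}nG_iX_iX_i^TG_i,\qquad GX_i=\beta_iG_iX_i,\qquad\hat m=-\frac1{nz}\sum_i\beta_i,
\]
and the bound $|\Tr\Sigma(G-G_i)|\le\|\Sigma\|/\im z$.

Condition \eqref{eq:A} gives $\|(a^TX)(b^TX)\|_{L^q}\le C|a||b|$, so $e^T(G-G_i)e\prec1/n$. Burkholder's inequality, applied to the martingale that reveals one observation at a time, yields
\[
e^TGe-\E e^TGe\prec n^{-1/2},\qquad\tfrac1n\Tr\Sigma G_i-\tfrac1n\E\Tr\Sigma G_i\prec n^{-1/2}.
\]
Apply \eqref{eq:A} to $G_i$ conditionally on the other observations. With the second bound above, this gives $\beta_i-\beta\prec n^{-1/2}$, and hence $\hat m+1/w\prec n^{-1/2}$.

Next, the identity $G-\bar G=G(\beta\Sigma-\hat\Sigma)\bar G$ gives
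\[
\E e^T(G-\bar G)e=\beta\,\E e^T(G-G_1)\Sigma\bar Ge-\E\big[(\beta_1-\beta)\,e^TG_1X_1X_1^T\bar Ge\big].
\]
By the Cauchy--Schwarz inequality this is $\prec n^{-1/2}$. Thus $e^T(G-\bar G)e\prec n^{-1/2}$.

The functions $\hat m+1/w$ and $e^T(G-\bar G)e$ are holomorphic in $z$. By the mean value inequality, their suprema over $\mathcal Z$ are also $\prec n^{-1/2}$. By Markov's inequality, both suprema are at most $n^{-1/2+\kappa/2}$ with probability at least $1-n^{-q\kappa/3}$, for large $n$. This is the event of the lemma. On it, since $m_\mu(w)=-(z/w)\,e^T\bar Ge$,
\[
|\hat w-w|+|\hat s-m_\mu(w)|\le Cn^{-1/2+\kappa/2}\log^Cn .
\]
Together with $\im w\ge1/\log n$ on $\mathcal Z$, this proves the first claim.

For the second claim let $\lambda_k$ be the eigenvalues of $\Sigma$, and define
\[
\varphi_n(v)=v+\frac1n\sum_k\frac{v\lambda_k}{v-\lambda_k},\qquad
\rho_n(v)=\frac1n\sum_k\frac{\lambda_k^2}{|v-\lambda_k|^2}.
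\]
Apply the bound on $\E e^T(G-\bar G)e$ to the eigenvectors of $\Sigma$. It gives $w=z+(z/n)\Tr\Sigma\bar G+o(1)$, that is, $z=\varphi_n(w)+o(1)$. Direct calculation and the Cauchy--Schwarz inequality give
\begin{align*}
\im\varphi_n(v)&=(1-\rho_n(v))\im v,\\
|\varphi_n(w)-\varphi_n(v)|&\ge|w-v|\Big(1-\sqrt{\rho_n(w)\rho_n(v)}\Big).
\end{align*}
Let $L'$ be a compact neighborhood of $L$ in $\mathcal O\cap\{\im v>0\}$. On $L'$ we have $\rho_n\to\rho$ uniformly. For $v\in L'$, the point $z=\varphi_n(v)$ therefore stays in a fixed compact subset of the upper half-plane, and lies in $\mathcal Z$ for large $n$. Then $\im\varphi_n(w(z))>0$, so $\rho_n(w(z))<1$. The last inequality gives $w(z)-v\to0$ uniformly.

Consequently, on the event of the lemma, $\hat w\circ\varphi_n$ tends to the identity uniformly on $L'$. Rouch\'e's theorem, applied on circles of a fixed small radius around the points of $L$, shows that $L\subset\hat w(\mathcal Z)$. \qed

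\section{Proof of Lemma~\ref{lem:wick}}\label{app:wick}

The $Z_i$ are independent and centered, so products over different index sets are orthogonal. By the Cauchy--Schwarz inequality, the left side is at most $\sum_i|a(i)|^2$ times
\[
\sum_{\pi}\Big|\E\Tr\big(Z_1\cdots Z_l\,(Z_{\pi(1)}\cdots Z_{\pi(l)})^T\big)\Big|,
\]
where $\pi$ ranges over the permutations of $\{1,\dots,l\}$.

Expand the trace using $\E Z_{ab}Z_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. All terms are nonnegative. The sum counts pairs consisting of a sequence $(v_0,\dots,v_l)\in\{1,\dots,n\}^{l+1}$ and an ordering and orientation of its $l$ labeled steps $(v_{h-1},v_h)$, such that the rearranged steps again form a walk from $v_0$ to $v_l$.

Fix an ordering and orientation. Each of its $l-1$ junctions imposes an equation $v_h=v_{h'}$. Call the junction a \emph{break} if $h\ne h'$, and let $k$ be the number of breaks. Each position $h$ occurs in at most two of these $k$ equations. They therefore form a loopless multigraph of maximum degree two, and their rank is at least $k/2$. At most $n^{l+1-k/2}$ sequences satisfy them.

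A rearrangement with $k$ breaks is obtained by cutting the original walk into $k+1$ segments and then ordering and orienting the segments. The number of such rearrangements is at most
\[
\binom{l-1}k(k+1)!\,2^{k+1}\le2(2l^2)^k .
\]
The total count is thus at most $2n^{l+1}\sum_{k\ge0}(2l^2/\sqrt n)^k\le4n^{l+1}$. \qed

\end{document}
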